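# Monotonicity of Separability by Parallel Hyperplanes Under Translation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $n$ patterns be drawn independently from a density on $d$-space and assigned at random to $K$ ordered classes, and let class $a$ be translated by $tw_a$. The sample is separable if $K-1$ parallel hyperplanes cut it into its classes in the correct order. For two equiprobable classes, Bruckstein and Cover showed that the probability of separability never decreases with $t$. We ask what becomes of this theorem for more classes. We prove that it holds for every $K$, $n$, $d$, and density when the classes are equiprobable and the $w_a$ form an arithmetic progression. The proof gives an exact count of the separable labelings of any point set, valid for all but finitely many $t>0$. We also prove the converse for $d\ge2$, $n\ge d+2$, positive class probabilities, and distinct $w_a$: if either condition fails, then for some density translation makes separability less likely than it is at $t=0$.**

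***Index Terms*—Euler characteristic, linear separability, monotonicity, ordered classes, parallel hyperplanes.**

## I. Introduction

Consider a classification problem with $K=m+1\ge2$ ordered classes $0,1,\dots,m$. The labels $\theta_1,\dots,\theta_n$ are independent, with $\Pr\{\theta_i=a\}=p_a>0$. The observations are
$$Z_i=X_i+tw_{\theta_i},\qquad t\ge0,$$
where $w_0,\dots,w_m\in R^d$ are fixed and the $X_i$ are drawn from a density $f$, independently of one another and of the labels. A realization is *separable* if some vector $v$ satisfies
$$v\cdot Z_i<v\cdot Z_j\quad\text{whenever}\quad\theta_i<\theta_j.\tag{1}$$
Equivalently, there are thresholds $T_1<\dots<T_m$ such that $T_{\theta_i}<v\cdot Z_i<T_{\theta_i+1}$ for all $i$, where $T_0=-\infty$ and $T_{m+1}=\infty$. This is complete separation in ordinal regression. We write $P_t$ for its probability.

The two-class case was treated by Bruckstein and Cover [1].

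*Theorem 1 ([1]):* If $K=2$ and $p_0=p_1=1/2$, then $P_t$ is nondecreasing in $t\ge0$.

Their proof pairs each dichotomy that loses separability with one that gains it at the same moment. (Similar pairings yield distribution-free formulas in [2].) They also conjectured that two equiprobable classes are least likely to be separable when their densities coincide. This follows from a theorem of Wagner and Welzl [3]; see [4] for an extension and [5] for a review and formulas for Gaussian data. For parallel hyperplanes, Olafsson and Abu-Mostafa [6] and Anthony [7] bound the number of partitions of a fixed point set. We know of no earlier monotonicity result for more than two classes.

We prove the following.

*Theorem 2:* If $p_a=1/K$ and $w_a=w_0+aw$ for all $a$, then $P_t$ is nondecreasing in $t\ge0$, for every $K$, $n$, $d$, and $f$.

*Theorem 3:* Fix $d\ge2$, $n\ge d+2$, positive probabilities $p_0,\dots,p_m$, and distinct vectors $w_0,\dots,w_m$. The following are equivalent.

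1. For every density $f$, $P_t$ is nondecreasing in $t\ge0$.
2. For every density $f$ and every $t>0$, $P_t\ge P_0$.
3. All $p_a$ equal $1/K$, and $w_a=w_0+aw$ for some $w$.

Thus the Wagner–Welzl inequality does not carry over to three equiprobable classes. In the plane, offsets $0,w,3w$ can make the classes harder to separate than no offsets at all. Offsets $0,w,2w$ never do.

## II. Proof of Theorem 2

We may assume $w_0=0$ and $w\neq0$. As in [1], we first fix the points and count labelings. Let $x_1,\dots,x_n\in R^d$ be arbitrary, not necessarily in general position.

*Definition:* $\Pi(t)$ is the number of $\theta\in\{0,\dots,m\}^n$ for which the points $x_i+\theta_itw$, with labels $\theta_i$, are separable.

A single labeling can lose separability and later regain it. We shall express $\Pi(t)$ through other objects, each of which changes its state at most once.

*Definition:* A *necklace* of length $r\ge1$ is an oriented circle of $r$ beads, taken up to rotation, together with a placement of a nonempty set of indices $I\subseteq\{1,\dots,n\}$ on the beads. A bead may carry several indices or none. For $i,j\in I$, let $\delta(i,j)\in\{1,\dots,r\}$ be one plus the number of forward steps from the bead of $i$ to the bead of $j$.

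A *system* $N$ is a possibly empty set of necklaces with disjoint index sets and total length at most $m$. Write $i\sim j$ if $i$ and $j$ lie on the same necklace, and put
$$\rho(N)=\sum_{\text{necklaces}}(|I|-1),\qquad Q_N=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{x_i-x_j}{\delta(i,j)}:i\sim j\Big\}\Big).$$
The system is *odd* if $\rho(N)-\dim Q_N$ is odd.

*Geometric Theorem:* For all but finitely many $t>0$,
$$\Pi(t)=K^n-2\,\#\{N:\ N\text{ is odd and }tw\in Q_N\}.\tag{2}$$

Each $Q_N$ is convex and contains the origin, so the right side of (2) is nondecreasing in $t$.

For example, take $K=3$, $d=1$, $w=1$, and the points $0,1,4$. The odd systems are the five necklaces that carry all three indices. Three have $Q_N=[-4,4]$, one has $[-3,3]$, and one has $[-2,2]$. Thus (2) gives the values $17,19,21,27$, with jumps at $t=2,3,4$.

We prove two identities for points on a line and lift them to $R^d$ by Euler characteristics. This is a standard method for inclusion-exclusion identities in convex geometry (see, e.g., [8]). On the linear span of the indicators of convex polyhedra in $R^k$ there are linear functionals $\chi^\circ$ and $\chi$ with the following properties.

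- (E1) $\chi^\circ=1$ on every nonempty open convex polyhedron.
- (E2) $\chi=1$ on every nonempty closed convex polyhedron.
- (E3) $\chi=(-1)^{k-\ell}$ on every nonempty open convex polyhedron that is the sum of a bounded set and an $\ell$-dimensional subspace.

Here $\chi^\circ$ is $(-1)^k$ times the Euler characteristic of [9, ch. 4], and $\chi$ is that of [10, sec. I.7]. To obtain (E3), write the polyhedron as $\operatorname{relint}C+L$, where $L$ is the subspace and $C$ is a polytope in $L^\perp$. Its indicator is $\sum_F(-1)^{\dim C-\dim F}\mathbf 1_{F+L}$, summed over the nonempty faces $F$ of $C$. Now apply (E2) and Euler's relation.

*Lemma 1:* For $u\in R^m$ and $t>0$, let $M$ be the matrix with entries $M_{ab}=\mathbf 1[u_a-u_b<t]$. Then, summing over permutations $\pi$ of $\{1,\dots,m\}$,
$$\sum_\pi\prod_{a<m}\mathbf 1[u_{\pi(a)}-u_{\pi(a+1)}<t]=\operatorname{per}M,\qquad \sum_\pi\prod_{a<m}\mathbf 1[u_{\pi(a+1)}-u_{\pi(a)}\ge t]=\det M.$$

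*Proof:* Assume $u_1\le\dots\le u_m$, so that $M_{ab}=1$ for $a\le b$.

The first identity comes from Foata's transformation [11, sec. 1.3]. Write each cycle of a permutation $\sigma$ with its largest element first, order the cycles by increasing first element, and erase the parentheses. This is a bijection $\sigma\mapsto\pi$. A step that closes a cycle, or passes from one cycle to the next, does not decrease the index and so contributes a factor 1. Hence $\prod_aM_{a,\sigma(a)}=\prod_{a<m}M_{\pi(a),\pi(a+1)}$.

For the second identity, row $a$ of $M$ is the indicator of a set $\{k_a,\dots,m\}$ with $k_a\le a$. Two rows coincide unless $k_a=a$ for all $a$. So both sides equal 1 if all gaps $u_{a+1}-u_a$ are at least $t$, and both vanish otherwise. ∎

*Lemma 2:* For $t>0$, define subsets of $R^n$ by
$$\begin{aligned}
U_\theta&=\{y:\ y_i-y_j<t(\theta_j-\theta_i)\text{ whenever }\theta_i<\theta_j\},\\
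D_\theta&=\{y:\ y_j-y_i\ge t(\theta_j-\theta_i)\text{ whenever }\theta_i<\theta_j\},\\
W_N&=\{y:\ y_i-y_j<t\,\delta(i,j)\text{ whenever }i\sim j\}.
\end{aligned}$$
Then, at every point of $R^n$,
$$\sum_\theta\mathbf 1_{U_\theta}=\sum_N\mathbf 1_{W_N},\qquad \sum_\theta\mathbf 1_{D_\theta}=\sum_N(-1)^{\rho(N)}\mathbf 1_{W_N}.\tag{3}$$

*Proof:* Fix $y$. We treat the thresholds as variables. With $u_0=-\infty$ and $u_{m+1}=\infty$, let
$$\begin{aligned}
F_\theta&=\{u\in R^m:\ u_a-u_{a+1}<t\ \ (1\le a<m),\quad u_{\theta_i}-t<y_i<u_{\theta_i+1}\ \text{for all }i\},\\
G_\theta&=\{u\in R^m:\ u_{a+1}-u_a\ge t\ \ (1\le a<m),\quad u_{\theta_i}\le y_i\le u_{\theta_i+1}-t\ \text{for all }i\}.
\end{aligned}$$
A point $u$ lies in $F_\theta$ exactly when the thresholds $T_a=u_a+(a-1)t$ increase and separate the numbers $y_i+t\theta_i$. So $F_\theta\ne\emptyset$ if and only if $y\in U_\theta$. Using $T_a=u_a-at$ and the numbers $y_i-t\theta_i$, we see likewise that $G_\theta\ne\emptyset$ if and only if $y\in D_\theta$.

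Put $\phi_i(u)=\sum_{a=1}^m\mathbf 1[u_a-t<y_i<u_a]$. If $u_a-u_{a+1}<t$ for all $a$, then
$$\sum_{a=0}^m\mathbf 1[u_a-t<y_i<u_{a+1}]=\sum_{a=0}^m\big(\mathbf 1[y_i<u_{a+1}]-\mathbf 1[y_i\le u_a-t]\big)=1+\phi_i(u).$$
If $u_{a+1}-u_a\ge t$ for all $a$, then the intervals $[u_a,u_{a+1}-t]$ and $(u_a-t,u_a)$ partition the line. Consequently
$$\sum_\theta\mathbf 1_{F_\theta}=\prod_{a<m}\mathbf 1[u_a-u_{a+1}<t]\prod_i(1+\phi_i),$$
$$\sum_\theta\mathbf 1_{G_\theta}=\prod_{a<m}\mathbf 1[u_{a+1}-u_a\ge t]\prod_i(1-\phi_i).$$

The functions $\phi_i$ are symmetric in $u_1,\dots,u_m$. This is where equal spacing and equal weights are used. Sum both equations over the $m!$ permutations of the coordinates of $u$, apply Lemma 1, and expand. The right sides become
$$\sum_{\sigma,\alpha}\mathbf 1_{C_{\sigma,\alpha}}\qquad\text{and}\qquad\sum_{\sigma,\alpha}\operatorname{sgn}(\sigma)(-1)^{|\alpha|}\mathbf 1_{C_{\sigma,\alpha}}.\tag{4}$$
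Here $\sigma$ is a permutation of $\{1,\dots,m\}$, $\alpha$ maps $\{1,\dots,n\}$ to $\{0,\dots,m\}$, $|\alpha|$ counts the $i$ with $\alpha(i)\ne0$, and
$$C_{\sigma,\alpha}=\{u:\ u_a-u_{\sigma(a)}<t\text{ for all }a,\quad u_{\alpha(i)}-t<y_i<u_{\alpha(i)}\text{ if }\alpha(i)\ne0\}.$$

Regard the cycles of $\sigma$ as circles of beads, place $i$ on bead $\alpha(i)$ when $\alpha(i)\neq0$, and discard the unoccupied cycles. This produces a system $N$. A system of total length $r$ arises from exactly $m!$ pairs $(\sigma,\alpha)$. Indeed, its beads are distinguishable because every necklace carries an index. They can be numbered in $m!/(m-r)!$ ways, and $\sigma$ can then be completed in $(m-r)!$ ways.

We claim that $C_{\sigma,\alpha}\ne\emptyset$ if and only if $y\in W_N$. If $u\in C_{\sigma,\alpha}$ and $i\sim j$, then
$$y_i<u_{\alpha(i)}\le u_{\alpha(j)}+(\delta(i,j)-1)t<y_j+\delta(i,j)t.$$
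Conversely, let $y\in W_N$. Set $u_a=0$ on unoccupied cycles. On a cycle with index set $I$, set
$$u_a=\epsilon+\max_{i\in I}\{y_i-(t-\epsilon)k(i,a)\},$$
where $k(i,a)$ is the number of forward steps from $\alpha(i)$ to $a$. For small $\epsilon>0$ we have $u_a-u_{\sigma(a)}\le t-\epsilon$ and $y_j<u_{\alpha(j)}<y_j+t$ for $j\in I$. This proves the claim.

Apply $\chi^\circ$ to the first symmetrized equation. By (E1), the result is $m!$ times the first identity in (3).

Apply $\chi$ to the second. By (E2), its left side gives $m!\sum_\theta\mathbf 1_{D_\theta}(y)$. Suppose that $\sigma$ has $k$ occupied and $\ell$ unoccupied cycles. On a nonempty $C_{\sigma,\alpha}$, the coordinates of an occupied cycle are bounded, and those of an unoccupied cycle are bounded up to a free common shift. By (E3), the corresponding term of (4) contributes
$$(-1)^{m-k-\ell}(-1)^{|\alpha|}(-1)^{m-\ell}=(-1)^{|\alpha|-k}=(-1)^{\rho(N)}.$$
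Dividing by $m!$ gives the second identity. ∎

*Proof of the Geometric Theorem:* Call $\theta$ *forward* if it is separated by some $v$ with $v\cdot w>0$, and *backward* if it is separated by some $v$ with $v\cdot w<0$. Let $\Pi^+(t)$ and $\Pi^-(t)$ count these labelings.

The vectors that separate a given labeling form an open convex cone. So every separable labeling is forward or backward, and it is both exactly when some $v\perp w$ separates it. The last condition does not involve $t$. Hence
$$\Pi(t)=\Pi^+(t)+\Pi^-(t)-V,\tag{5}$$
where $V$ is constant.

Let $H=\{v:v\cdot w=1\}$ and $y(v)=(v\cdot x_1,\dots,v\cdot x_n)$. The labeling $\theta$ is forward if and only if $y(v)\in U_\theta$ for some $v\in H$. The reversed labeling $(m-\theta_i)_i$ is backward if and only if, for some $v\in H$, the point $y(v)$ satisfies the inequalities of $D_\theta$ strictly. A weak solution at $t$ is a strict solution at every smaller positive $t$. So, for each $\theta$, weak and strict solvability differ for at most one $t$. We exclude these finitely many values.

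Next consider
$$H_N=\{v\in H:y(v)\in W_N\}=\{v\in H:\ v\cdot q<v\cdot(tw)\text{ for all }q\in Q_N\}.$$
Since $0\in Q_N$, the separating hyperplane theorem shows that $H_N\ne\emptyset$ if and only if $tw\notin Q_N$. On $H_N$, each $v\cdot(x_i-x_j)$ with $i\sim j$ is bounded above and below. Thus $H_N$ is the sum of a bounded set and the subspace orthogonal to both $w$ and $Q_N$. By (E3), applied in $H\cong R^{d-1}$, a nonempty $H_N$ has $\chi=(-1)^{r(N)}$, where
$$r(N)=\dim\operatorname{span}(Q_N\cup\{w\})-1.$$

Substitute $y=y(v)$ in (3). Applying $\chi^\circ$ to the first identity and $\chi$ to the second, as functions on $H$, we obtain
$$\Pi^+(t)=\sum_N\mathbf 1[tw\notin Q_N],\qquad \Pi^-(t)=\sum_N(-1)^{\rho(N)+r(N)}\mathbf 1[tw\notin Q_N].$$
For large $t$, all the indicators equal 1 and $\Pi(t)=K^n$. Subtracting (5) from its value for large $t$ gives
$$K^n-\Pi(t)=\sum_N\big(1+(-1)^{\rho(N)+r(N)}\big)\mathbf 1[tw\in Q_N].$$
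If $tw\in Q_N$, then $r(N)=\dim Q_N-1$. This proves (2). ∎

We now let the points be random. We have $P_t=K^{-n}E\,\Pi(t;X_1,\dots,X_n)$. By (2) and Fubini's theorem,
$$P_t=1-\frac{2}{K^n}\sum_N\Pr\{N\text{ is odd and }tw\in Q_N\}\tag{6}$$
for almost every $t>0$. The right side is nondecreasing. The left side is continuous on $[0,\infty)$, because translation is continuous in $L^1$. Therefore (6) holds for every $t>0$, and Theorem 2 follows. ∎

The same argument settles a related question about rankings, in which every class holds exactly one pattern. Let $\theta$ range over the $n!$ bijections onto $\{0,\dots,n-1\}$. Then $U_\theta$ and $D_\theta$ are determined by the inequalities between consecutive ranks. So Lemma 1, with $u=y$, already gives (3), with systems replaced by permutations $\sigma$ of $\{1,\dots,n\}$ and with
$$W_\sigma=\{y:y_i-y_{\sigma(i)}<t\text{ for all }i\},\qquad \rho(\sigma)=n-\#\{\text{cycles of }\sigma\}.$$
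The polytope $Q_\sigma=\operatorname{conv}\{x_i-x_{\sigma(i)}\}$ contains the origin, which is the mean of its generators. Also, each $y_i-y_{\sigma(i)}$ is bounded on $W_\sigma$. The preceding proof thus yields (2) and (6) with $n!$ in place of $K^n$.

Hence, for every density, the probability that $X_1+tw,\ X_2+2tw,\dots,X_n+ntw$ appear in this order along some direction is nondecreasing in $t\ge0$. At $t=0$ these are the linearly inducible orderings counted by Cover [12].

## III. Proof of Theorem 3

Statement 3 implies 1 by Theorem 2, and 1 implies 2. Assume statement 2. We test it on densities that put a small mass in a thin layer, and then solve the resulting equations for the $p_a$ and $w_a$.

Choose a unit vector $\nu$ for which the numbers $c_a=\nu\cdot w_a$ are distinct. Write points as $x=(\xi,z)$, where $\xi\in\nu^\perp$ and $z=\nu\cdot x$.

Consider a sequence of $n-d-1\ge1$ independent labels. Let $A(a)$ be the probability that it is nondecreasing with all terms at most $a$. Let $B(b)$ be the probability that it is nondecreasing with all terms at least $b$. Then
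$$\gamma(a,b)=B(b)-A(a)$$
is strictly decreasing in each argument.

For $\theta=(\theta_0,\dots,\theta_d)\in\{0,\dots,m\}^{d+1}$, put
$$p_\theta=\prod_ip_{\theta_i},\qquad c_\theta=(c_{\theta_0},\dots,c_{\theta_d}),\qquad\gamma_\theta=\gamma(\min\theta,\max\theta).$$
Let $O_\theta$ be the open cone of all $y\in R^{d+1}$ with $y_i<y_j$ whenever $\theta_i<\theta_j$.

Almost every $(\xi_0,\dots,\xi_d)$ has an affine dependence $\lambda$ that is unique up to scale. The vectors of values that affine functions take at these points are exactly the vectors orthogonal to $\lambda$. Define $s(\lambda,\theta)=\pm1$ if $\lambda\cdot y$ has that sign throughout $O_\theta$, and $s(\lambda,\theta)=0$ otherwise. Thus $s=0$ exactly when the $\xi_i$ with labels $\theta_i$ are separable. Since $O_\theta$ is polyhedral, $s$ is locally constant at almost every $(\xi_0,\dots,\xi_d)$.

*Lemma 3:* For almost every $(\xi_0,\dots,\xi_d)$ and every $\tau\ne0$,
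$$\sum_{\theta:\ \lambda\cdot c_\theta=\tau}s(\lambda,\theta)\,\gamma_\theta\,p_\theta=0.\tag{7}$$

*Proof:* Let $g$ be any density, and let $g_\epsilon$ be the density of $(\xi,\epsilon z)$ when $(\xi,z)$ has density $g$. Let $h$ be a density supported in $z>0$. Take
$$f=\eta g_\epsilon+(1-\eta)h,\qquad 0<\eta<1,$$
and compare the samples at $t=\kappa\epsilon$ for $\kappa=0,1$, using the same underlying draws for all $\epsilon$. Let $k$ be the number of *layer points*, those drawn from $g_\epsilon$. The event $k\ge d+2$ has probability $O(\eta^{d+2})$, so assume $k\le d+1$.

As $\epsilon\to0$, both samples tend to the same *flat sample*, whose layer points lie in $z=0$. If the flat sample is separable, so are both samples for small $\epsilon$. Suppose instead that it is not, but that one of the two samples is separated along a sequence $\epsilon\to0$ by unit vectors tending to $v$. We claim that, almost surely,
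$$k=d+1\quad\text{and}\quad v=\pm\nu.\tag{8}$$

The vector $v$ satisfies (1) weakly for the flat sample $x_1,\dots,x_n$. Join $i$ and $j$ when $v\cdot x_i=v\cdot x_j$, and take a spanning forest of this graph. Its edge vectors $x_i-x_j$ must be linearly dependent. Otherwise we could solve $v'\cdot(x_i-x_j)=\theta_i-\theta_j$ on the edges, and adding a small positive multiple of $v'$ to $v$ would separate the flat sample.

Given the $z$-coordinates, the $\xi$-parts of the edge vectors of any fixed forest have a joint density. So almost surely any $d-1$ or fewer of its edge vectors are independent, and $d$ of them are independent unless all their endpoints are layer points. Our forest therefore has at least $d$ edges. Any $d$ of them are dependent, being orthogonal to $v$, and so form a tree on $d+1$ layer points. These points affinely span $z=0$, which proves (8).

It follows that samples with $k\le d$ contribute nothing to $P_\epsilon-P_0$ in the limit. Let $k=d+1$, and denote the layer points by $(\xi_i,\epsilon z_i)$ and their labels by $\theta$.

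If $s(\lambda,\theta)=0$, a small tilt of $\pm\nu$ breaks the ties in the layer correctly, and almost surely there are no other ties. So the situation leading to (8) cannot occur, and again there is no contribution.

Suppose $s(\lambda,\theta)\neq0$, so that the flat sample is not separable. At $t=\kappa\epsilon$ the layer points are $(\xi_i+O(\epsilon),\epsilon\zeta_i)$, where $\zeta=z+\kappa c_\theta$ and $z=(z_0,\dots,z_d)$. Their $\xi$-parts have a dependence $\lambda_\epsilon\to\lambda$. Affine functions with $z$-coefficient $\beta$ take on the layer exactly the value vectors $y$ with
$$\lambda_\epsilon\cdot y=\beta\epsilon\,\lambda_\epsilon\cdot\zeta.$$
Hence, for small $\epsilon$, every vector that separates the layer has a $z$-coefficient of sign
$$\beta=s(\lambda,\theta)\operatorname{sgn}(\lambda\cdot\zeta).$$
Choosing $y\in O_\theta$ of size $O(\epsilon)$ gives such a vector of the form $\beta\nu+O(\epsilon)$.

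Together with (8), this decides the separability of the whole sample for small $\epsilon$. Read the remaining labels in order of increasing $z$. If $\beta=1$, the sample is separable exactly when they are nondecreasing and at least $\max\theta$. If $\beta=-1$, it is separable exactly when they are nonincreasing and at most $\min\theta$. These events have probabilities $B(\max\theta)$ and $A(\min\theta)$. By dominated convergence,
$$\limsup_{\epsilon\to0}\Big|P_\epsilon-P_0-\binom n{d+1}\eta^{d+1}(1-\eta)^{n-d-1}E_g\Psi\Big|=O(\eta^{d+2}),$$
where $E_g$ averages over $d+1$ independent points from $g$ and
$$\Psi=\frac12\sum_\theta s(\lambda,\theta)\gamma_\theta p_\theta\big[\operatorname{sgn}(\lambda\cdot z+\lambda\cdot c_\theta)-\operatorname{sgn}(\lambda\cdot z)\big].$$

Letting $\eta\to0$, statement 2 gives $E_g\Psi\ge0$. Moving $h$ to $z<0$ interchanges $A$ and $B$ and gives $E_g\Psi\le0$. Thus $E_g\Psi=0$ for every $g$.

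The function $\Psi$ is bounded and symmetric in the $d+1$ points. Take $g$ to be a mixture of uniform densities on $d+1$ boxes, and extract the coefficient of the product of the mixture weights. This shows that $\Psi$ integrates to zero over every product of boxes, so $\Psi=0$ almost everywhere. For fixed $\xi_0,\dots,\xi_d$, it is a step function of $\lambda\cdot z$ whose jump at $-\tau$ is the sum in (7). ∎

We apply Lemma 3 with $\xi_0$ inside the simplex spanned by $\xi_1,\dots,\xi_d$. Then $\lambda=(-1,\lambda_1,\dots,\lambda_d)$, where the $\lambda_i$ are positive and sum to 1.

If $\theta_0$ is smaller than all the other labels, then $s=1$. Otherwise some $y_i$ with $i\ge1$ can tend to $-\infty$ within $O_\theta$, so $s\ne1$. Likewise, $s=-1$ exactly when $\theta_0$ is larger than all the other labels. For generic $\lambda$, the number $\lambda\cdot c_\theta$ determines all the differences $c_{\theta_i}-c_{\theta_0}$.

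Since $d\ge2$, we can consider labelings $\theta=(a,j,b,\dots,b)$, which we write as triples $(a;j,b)$. Give a triple the *weight* $s\gamma_\theta p_ap_jp_b^{d-1}$. Call two triples *translates* if
$$c_{a'}-c_a=c_{j'}-c_j=c_{b'}-c_b.$$
Then (7) says that **the weights in each class of translates sum to zero.**

List the labels as $\pi(0),\dots,\pi(m)$ in order of increasing $c$. Replacing $\nu$ by $-\nu$ if necessary, assume $\pi(0)<\pi(m)$.

*The extreme classes.* A triple containing both $\pi(0)$ and $\pi(m)$ has no other translate, so its weight is zero. The triples $(\pi(0);\pi(m),\pi(m))$, $(\pi(0);m,\pi(m))$, and $(\pi(m);0,\pi(0))$ give
$$\gamma(\pi(0),\pi(m))=\gamma(\pi(0),m)=\gamma(0,\pi(m))=0.$$
By strict monotonicity, $\pi(0)=0$ and $\pi(m)=m$. Since $\gamma(0,m)=p_m^{n-d-1}-p_0^{n-d-1}$, we get $p_0=p_m$. This finishes the case $m=1$. Let $m\ge2$, and note that
$$\gamma(0,b)>0\quad(b<m),\qquad\gamma(a,m)<0\quad(a>0).\tag{9}$$

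*The spacing.* For $1\le k<m$, the triple $(0;\pi(k),\pi(m-1))$ has positive weight, so it has another translate. The only possible shift is $\Delta=c_m-c_{\pi(m-1)}$. Hence $c_{\pi(k)}+\Delta$ is one of the $c_a$ for each $0\le k<m$, which forces
$$c_{\pi(k)}=c_0+k\Delta\qquad(0\le k\le m).$$
The other translate is therefore $(\pi(1);\pi(k+1),m)$. Its weight is nonzero, so $\pi(1)<\pi(k+1)$ for $1\le k<m$, and $\pi(1)=1$. The translates $(m;\pi(k+1),\pi(1))$ and $(\pi(m-1);\pi(k),0)$, for $0\le k\le m-2$, show in the same way that $\pi(m-1)=m-1$.

*The probabilities.* Put $q_k=p_{\pi(k+1)}/p_{\pi(k)}$ and $\Gamma=-\gamma(0,m-1)/\gamma(1,m)$. The two families of translates just used give
$$q_0\,q_k\,q_{m-1}^{d-1}=\Gamma\quad(1\le k\le m-1),\qquad q_{m-1}\,q_k\,q_0^{d-1}=\Gamma\quad(0\le k\le m-2).$$
In particular $q_0q_{m-1}^d=q_{m-1}q_0^d$, so $q_0=q_{m-1}$ because $d\ge2$. All the $q_k$ are then equal. Their product is $p_m/p_0=1$, so every $p_a$ equals $1/K$. It follows that $A(a)=B(m-a)$, and hence
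$$\gamma(a,b)=-\gamma(m-b,m-a).\tag{10}$$

*The order.* Suppose that $\pi$ fixes every $k<r$ and every $k>m-r$, where $1\le r<m-r$. For each $1\le k\le m-r$, the triples
$$(\pi(i);\ \pi(i+k),\ \pi(i+m-r)),\qquad i=0,\dots,r,$$
form a class of translates. For $0<i<r$, the permutation $\pi$ fixes $i$ and $i+m-r$ and preserves the interval between them. So the weight is $K^{-d-1}\gamma(i,i+m-r)$, and by (10) these weights cancel under $i\mapsto r-i$.

The weight for $i=0$ is positive by (9), so the weight for $i=r$ is nonzero. Thus $\pi(r)<\pi(r+k)$ for all such $k$, and $\pi(r)=r$. Reversing the labels and $\nu$ gives $\pi(m-r)=m-r$. By induction, $\pi$ is the identity.

We have shown that the numbers $\nu\cdot w_0,\dots,\nu\cdot w_m$ form an arithmetic progression for a dense set of directions $\nu$. Hence so do the vectors $w_0,\dots,w_m$, and Theorem 3 is proved. ∎

## IV. An Open Question on the Line

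The restriction $d\ge2$ in Theorem 3 cannot be removed. For $d=1$, the probability $P_t$ is nondecreasing whenever
$$w_0<\dots<w_m,\qquad w_a+w_{m-a}=w_0+w_m,\qquad p_a=p_{m-a}.\tag{11}$$
For instance, four equiprobable classes may have offsets $0,1,3,4$.

Here a pairing in the manner of [1] suffices. Fix $x_1,\dots,x_n$ and weight each labeling by its probability. A labeling separated by $v=1$ stays so as $t$ grows, and only constant labelings are separated by both $v=1$ and $v=-1$. By (11), reversing the labels preserves weight and turns separation by $v=-1$ into the condition
$$x_j-x_i>t(w_{\theta_j}-w_{\theta_i})\quad\text{whenever}\quad\theta_i<\theta_j.\tag{12}$$

For almost every configuration, a labeling ceases to satisfy (12) at a time $t_c$ through equality for a single pair $i,j$, and $t_c$ determines that pair. No point lies between $x_i$ and $x_j$, since adding the strict inequalities for such a point would contradict the equality. Exchange the labels of $i$ and $j$. The new labeling has the same weight, and $i,j$ is its only pair out of order. It is therefore separated by $v=1$ exactly for $t>t_c$. This map is injective, so every loss is offset by a gain. Averaging over the points as in Section II proves the assertion.

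We do not know whether, among increasing offsets on the line, (11) describes all the cases in which $P_t$ is nondecreasing for every $n$ and $f$.

## References

[1] A. M. Bruckstein and T. M. Cover, "Monotonicity of linear separability under translation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. PAMI-7, pp. 355-358, 1985.

[2] Z. Kabluchko and A. Tarasov, "Absorption probabilities for random convex hulls: Distribution-freeness via the wall-crossing method," arXiv:2608.16752, 2026.

[3] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, vol. 26, pp. 205-219, 2001.

[4] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," arXiv:2101.04250, 2021.

[5] F. Kuchelmeister, "On the probability of linear separability through intrinsic volumes," arXiv:2404.12889, 2024.

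[6] S. Olafsson and Y. S. Abu-Mostafa, "The capacity of multilevel threshold functions," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 10, pp. 277-281, 1988.

[7] M. Anthony, "Partitioning points by parallel planes," *Discrete Math.*, vol. 282, pp. 17-21, 2004.

[8] Z. Kabluchko, G. Last, and D. Zaporozhets, "Inclusion-exclusion principles for convex hulls and the Euler relation," arXiv:1603.01357, 2016.

[9] L. van den Dries, *Tame Topology and O-minimal Structures.* Cambridge, England: Cambridge Univ. Press, 1998.

[10] A. Barvinok, *A Course in Convexity.* Providence, RI: Amer. Math. Soc., 2002.

[11] R. P. Stanley, *Enumerative Combinatorics*, vol. 1, 2nd ed. Cambridge, England: Cambridge Univ. Press, 2012.

[12] T. M. Cover, "The number of linearly inducible orderings of points in $d$-space," *SIAM J. Appl. Math.*, vol. 15, pp. 434-439, 1967.
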